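# A Short Proof of the Risk Expansions for Trigonometric Series Regression Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a function $\mu$ is observed, with uncorrelated errors of constant variance, at $n$ quantiles of a design density. Eubank, Hart and Speckman found the asymptotic integrated mean squared error of the Fourier, sine and cosine series estimators of $\mu$ truncated at frequency $\lambda$. We prove their theorem from Pythagoras' theorem, bounded convergence and integration by parts, without estimating any kernel. The proof needs only a positive continuous design density, $\lambda\to\infty$, $\lambda/n\to0$, and absolute continuity of $\mu$ (of $\mu'$ for the cosine estimator).

The method also gives their expansions over interior subintervals when the relevant derivative is square integrable. Under uniform integrability of the squared errors, which cannot simply be omitted, it gives their results for partially linear models.

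*Keywords:* Fixed design regression; Orthogonal projection; Integrated mean squared error

## 1. Introduction

The risk of a trigonometric series regression estimator depends on the design through its variance, and on the endpoint behavior of the regression function through its bias. Eubank, Hart and Speckman (1987, 1990), hereafter EHS, determined both contributions with exact constants. Consistency had been studied by Rutkowski (1982), and the corresponding expansions for densities are due to Hall (1981, 1983). Cox (1988), Hansen (2015) and Saadi and Adjabi (2016) treat other series estimators. The purpose of this note is to simplify the proof of the main result of EHS, their Theorem 1. All numbering attributed to EHS is that of the 1987 report.

The data are
$$y_r=\mu(t_r)+\epsilon_r,\qquad r=1,\dots,n,\tag{1.1}$$
where $a\le t_1<\dots<t_n\le b$ and the $\epsilon_r$ are uncorrelated, with mean zero and variance $\sigma^2$. Write $\|\cdot\|$ for the norm of $L_2[a,b]$, and $\|\cdot\|_J$ for that of $L_2(J)$, where $J=[a+\delta,b-\delta]$ and $0<\delta<(b-a)/2$ is fixed. The integrated and partial integrated mean squared errors of an estimator $\hat\mu$ are
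$$R(\hat\mu)=E\|\mu-\hat\mu\|^2,\qquad R_\delta(\hat\mu)=E\|\mu-\hat\mu\|_J^2 .$$

EHS evaluate $R$ by writing the estimator as a Dirichlet kernel smoother and approximating its variance at every point. This takes a quadrature lemma proved by Stieltjes integration by parts, a bound on the derivative of the kernel, and the logarithmic bound on the Lebesgue constants. The sine and cosine estimators require an extension of that lemma and an estimate of a cross term between two kernels.

None of these steps is needed. Each estimator is an orthogonal projection of the step function through the data. The discretization error is therefore controlled by the fact that projections do not increase norms. The integrated variance reduces to the integral of the cell length times the sum of the squared basis functions. After scaling, both factors converge boundedly.

The ingredients are classical. Splitting the risk by Parseval's relation is the textbook method for equally spaced designs, where discrete orthogonality gives the variance. See Hart (1997), Eubank (1999) and Tsybakov (2009, Section 1.7); these are the closest treatments known to me, and I cite them from memory. The calculation of the truncation bias is essentially Hall's, and is given here in full. The simplification lies in the treatment of the variance and the discretization for a general design.

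Section 2 states the main theorem and its analogue for $R_\delta$. Section 3 concerns partially linear models, and Section 4 contains the proofs. The Cesàro means studied by EHS are not considered.

## 2. The Series Estimators and Their Risks

Put $s_0=a$, $s_n=b$ and $s_r=(t_r+t_{r+1})/2$ for $0<r<n$. The cells $I_r=[s_{r-1},s_r)$ give coefficient estimates of the type used by Gasser and Müller (1979):
$$a_j=\sum_r y_r\int_{I_r}\cos jt\,dt,\qquad b_j=\sum_r y_r\int_{I_r}\sin jt\,dt .$$
We distinguish three cases:
$$\begin{aligned}
\mu_{\lambda1}(t)&=\frac{a_0}{2\pi}+\frac1\pi\sum_{j=1}^\lambda(a_j\cos jt+b_j\sin jt),&\quad [a,b]&=[-\pi,\pi],\\
\mu_{\lambda2}(t)&=\frac2\pi\sum_{j=1}^\lambda b_j\sin jt,& [a,b]&=[0,\pi],\\
\mu_{\lambda3}(t)&=\frac{a_0}{\pi}+\frac2\pi\sum_{j=1}^\lambda a_j\cos jt,& [a,b]&=[0,\pi].
\end{aligned}$$
Throughout, $p$ is a positive continuous density on $[a,b]$, and the design satisfies
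$$\int_a^{t_r}p(t)\,dt=\frac{r-1}{n},\qquad r=1,\dots,n.\tag{2.1}$$

**Theorem 1.** *Assume (1.1) and (2.1), and let $n,\lambda\to\infty$ with $\lambda/n\to0$. If $\mu$ is absolutely continuous, then*
$$R(\mu_{\lambda1})=\frac{\sigma^2\lambda}{n\pi}\int_{-\pi}^{\pi}\frac{dt}{p(t)}+\frac{[\mu(\pi)-\mu(-\pi)]^2}{\pi\lambda}+o\Big(\frac\lambda n+\frac1\lambda\Big),$$
$$R(\mu_{\lambda2})=\frac{\sigma^2\lambda}{n\pi}\int_0^{\pi}\frac{dt}{p(t)}+\frac{2[\mu(0)^2+\mu(\pi)^2]}{\pi\lambda}+o\Big(\frac\lambda n+\frac1\lambda\Big).$$
*If $\mu'$ is also absolutely continuous, then*
$$R(\mu_{\lambda3})=\frac{\sigma^2\lambda}{n\pi}\int_0^{\pi}\frac{dt}{p(t)}+\frac{2[\mu'(0)^2+\mu'(\pi)^2]}{3\pi\lambda^3}+o\Big(\frac\lambda n+\frac1{\lambda^3}\Big).$$

This contains Theorem 1 of EHS, which assumes in addition that $p$ and $\mu$ are continuously differentiable and that $\lambda^2/n=O(1)$. Their condition in case 3, that $\mu'$ be continuous with an integrable derivative, implies absolute continuity of $\mu'$ (Rudin, 1987, Theorem 7.21). Balancing the two terms gives risks $O(n^{-1/2})$ in cases 1 and 2, and $O(n^{-3/4})$ in case 3.

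Away from the endpoints, the squared bias gains a factor $\lambda^{-1}$.

**Theorem 2.** *Add to the assumptions of Theorem 1 that $\mu'\in L_2$ in cases 1 and 2, and that $\mu''\in L_2$ in case 3. Then*
$$R_\delta(\mu_{\lambda1})=\frac{\sigma^2\lambda}{n\pi}\int_J\frac{dt}{p(t)}+\frac{[\mu(\pi)-\mu(-\pi)]^2}{2\pi^2\lambda^2}\int_\delta^{\pi}\frac{dt}{1-\cos t}+o\Big(\frac\lambda n+\frac1{\lambda^2}\Big),$$
$$R_\delta(\mu_{\lambda2})=\frac{\sigma^2\lambda}{n\pi}\int_J\frac{dt}{p(t)}+\frac{\mu(0)^2+\mu(\pi)^2}{\pi^2\lambda^2}\int_J\frac{dt}{1-\cos t}+o\Big(\frac\lambda n+\frac1{\lambda^2}\Big),$$
$$R_\delta(\mu_{\lambda3})=\frac{\sigma^2\lambda}{n\pi}\int_J\frac{dt}{p(t)}+\frac{\mu'(0)^2+\mu'(\pi)^2}{\pi^2\lambda^4}\int_J\frac{dt}{1-\cos t}+o\Big(\frac\lambda n+\frac1{\lambda^4}\Big).$$

This contains Theorem 2 of EHS, where $\mu''$ is taken to be of bounded variation in case 3.

## 3. An Application to the Partially Linear Model

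Let the design satisfy (2.1) on $[0,\pi]$, and suppose that
$$y_r=\beta x_r+f(t_r)+\epsilon_r,\qquad x_r=g(t_r)+\eta_r .\tag{3.1}$$
All the $\epsilon_r$ and $\eta_r$ are now independent, with mean zero and positive variances $\sigma^2$ and $\theta^2$, respectively. Let $H$ be the matrix that sends a data vector to the values of its cosine series estimator at $t_1,\dots,t_n$, and put $M=I-H$. With $|\cdot|$ denoting Euclidean length, the EHS estimator of $\beta$ is
$$\hat\beta=(Mx)^T(My)/|Mx|^2 .$$
Let $\Pi$ be the orthogonal projection onto the cosine polynomials of degree at most $\lambda$, and set
$$e_\lambda=\lambda/n+\max\{\|f-\Pi f\|^2,\ \|g-\Pi g\|^2\}.$$
By (4.5) below, this has the form of the quantity $e(\lambda)$ of EHS, and it is $O(\lambda/n+\lambda^{-3})$.

**Theorem 3.** *In model (3.1), let $f$ and $g$ have absolutely continuous derivatives, and let the $\eta_r^2$ be uniformly integrable. If $n,\lambda\to\infty$ with $\lambda/n\to0$, then $\hat\beta$ is defined with probability tending to one, and*
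$$E(\hat\beta\mid x)-\beta=O_p(e_\lambda),\qquad \operatorname{Var}(\hat\beta\mid x)=\frac{\sigma^2}{n\theta^2}+o_p(n^{-1}).$$
*If also the $\epsilon_r^2$ are uniformly integrable, $\lambda^2/n\to0$ and $\lambda^6/n\to\infty$, then $\sqrt n(\hat\beta-\beta)$ converges in distribution to $N(0,\sigma^2/\theta^2)$.*

Uniform integrability holds for identically distributed errors, and also under bounded moments of some order above two. Theorem 5 of EHS, which is stated for a uniform design, imposes such a moment bound only on the $\eta_r$, and only for normality. In this respect Theorem 3 assumes more than their statement does.

Some further assumption is necessary. Take independent variables, the $r$th equal to $\pm2^r$ with probability $4^{-r}/2$ each and to zero otherwise. They have variance one, yet all of them vanish on an event of positive probability. If they serve as the $\eta_r$ and $g=0$, then $\hat\beta$ is undefined on that event. If they serve as the $\epsilon_r$ and $f=0$, then $\hat\beta=\beta$ there whenever it is defined, which rules out the normal limit.

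## 4. Proofs of the Theorems

Let $h_r$ be the length of $I_r$, and let $h(s)=h_r$ for $s\in I_r$. For a vector $z$, let $Sz$ be the step function equal to $z_r$ on $I_r$. For a function $u$, let $\bar u$ be the step function equal to $u(t_r)$ on $I_r$. Positive constants $c,C$ do not depend on $n$ or $\lambda$.

**Lemma 1.** *We have $c\le nh\le C$, and $nh(s)\to1/p(s)$ for $a<s<b$. If $u$ is absolutely continuous, then*
$$\|u-\bar u\|^2\le\frac Cn\sum_r\Big(\int_{I_r}|u'|\Big)^2\le \frac Cn\Big(\int_a^b|u'|\Big)^2.\tag{4.1}$$

*Proof.* Note that $t_1=a$, and put $t_{n+1}=b$. By (2.1) and the mean value theorem, each gap $t_{r+1}-t_r$ equals $1/(np(\xi_r))$ for some $\xi_r$ in that gap. For $1<r<n$, the length $h_r$ is the average of the two gaps next to $t_r$. The first cell is half a gap, and the last is a gap plus half of the preceding one. Since $p$ is positive and continuous, the claims about $h$ follow. For (4.1), use $|u-\bar u|\le\int_{I_r}|u'|$ on $I_r$. ∎

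**Proof of Theorem 1.** Let $\Phi$ be the set of trigonometric functions occurring in the estimator, normalized in $L_2[a,b]$, and let $\Pi$ be the orthogonal projection onto their span. By definition the estimator is $\Pi Sy$, so its error is
$$(\mu-\Pi\mu)+\Pi(\mu-\bar\mu)-\Pi S\epsilon .$$
The first term is orthogonal to the other two, and the last has mean zero. Hence
$$R=\|\mu-\Pi\mu\|^2+\|\Pi(\mu-\bar\mu)\|^2+\sigma^2V,\qquad V=\sum_{\varphi\in\Phi}\sum_r\Big(\int_{I_r}\varphi\Big)^2 .\tag{4.2}$$
By (4.1), the middle term is $O(1/n)=o(\lambda/n)$.

*The variance.* Each $\varphi\in\Phi$ satisfies $|\varphi|\le1$ and $|\varphi'|\le\lambda$. Thus, uniformly in $\varphi$, $r$ and $s\in I_r$,
$$\int_{I_r}\varphi=h_r\,[\varphi(s)+O(\lambda/n)].\tag{4.3}$$
Square this, average over $s\in I_r$, and sum over $r$ and over the at most $2\lambda+1$ functions $\varphi$. The result is
$$\frac n\lambda V=\int_a^b nh(s)\,q_\lambda(s)\,ds+O(\lambda/n),\qquad q_\lambda=\frac1\lambda\sum_{\varphi\in\Phi}\varphi^2\le3 .$$
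In the three cases, $\pi\lambda q_\lambda(s)$ equals
$$\lambda+\tfrac12,\qquad \lambda-\sum_{j=1}^\lambda\cos2js,\qquad \lambda+1+\sum_{j=1}^\lambda\cos 2js .$$
For $0<s<\pi$, summing a geometric series bounds the cosine sum in absolute value by $1/\sin s$. So $q_\lambda\to1/\pi$ on $(a,b)$ in every case. Lemma 1 and bounded convergence give
$$\frac n\lambda V\to\frac1\pi\int_a^b\frac{ds}{p(s)} .\tag{4.4}$$

*The bias.* Let $A_j=\int_a^b\mu\cos jt\,dt$ and $B_j=\int_a^b\mu\sin jt\,dt$. Integration by parts gives
$$\begin{aligned}
\text{case 1:}\quad & jB_j=(-1)^j[\mu(-\pi)-\mu(\pi)]+\textstyle\int\mu'\cos jt\,dt,\qquad jA_j=-\int\mu'\sin jt\,dt;\\
\text{case 2:}\quad & jB_j=\mu(0)-(-1)^j\mu(\pi)+\textstyle\int\mu'\cos jt\,dt;\\
\text{case 3:}\quad & j^2A_j=-\mu'(0)+(-1)^j\mu'(\pi)-\textstyle\int\mu''\cos jt\,dt .
\end{aligned}$$
In each case write the endpoint terms as $\alpha+(-1)^j\gamma$, with $\alpha=0$ in case 1. Let $m=1,1,2$ in the respective cases, and put $\kappa=2/(b-a)$. The integrals tend to zero by the Riemann–Lebesgue lemma. Parseval's relation therefore yields
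$$\|\mu-\Pi\mu\|^2=\kappa\sum_{j>\lambda}\frac{\alpha^2+\gamma^2+2(-1)^j\alpha\gamma+o(1)}{j^{2m}}=\frac{\kappa(\alpha^2+\gamma^2)+o(1)}{(2m-1)\lambda^{2m-1}},\tag{4.5}$$
because the alternating part of the sum is $O(\lambda^{-2m})$. Substituting (4.4) and (4.5) into (4.2) proves all three expansions. ∎

**Proof of Theorem 2.** With the same notation,
$$R_\delta=\|\mu-\Pi\bar\mu\|_J^2+\sigma^2V_J,\qquad V_J=\sum_r\|\Pi 1_{I_r}\|_J^2 .$$

*The variance.* Put $K_s=\sum_{\varphi\in\Phi}\varphi(s)\varphi$, so that $\|K_s\|^2=\lambda q_\lambda(s)\le3\lambda$. By (4.3), $\|h_r^{-1}\Pi1_{I_r}-K_s\|=O(\lambda^{3/2}/n)$ for $s\in I_r$. Hence $\|\Pi1_{I_r}\|_J^2=h_r^2[\|K_s\|_J^2+O(\lambda^2/n)]$. Averaging and summing as before,
$$\frac n\lambda V_J=\int_a^b nh(s)\,\frac{\|K_s\|_J^2}{\lambda}\,ds+O(\lambda/n).$$
Let $D(u)=\sin((\lambda+\frac12)u)/(2\pi\sin\frac u2)$. Then $K_s(t)$ is $D(t-s)$ in case 1, and $D(t-s)\mp D(t+s)$ in cases 2 and 3. For fixed $s\in(a,b)$, it follows that $K_s$ is bounded uniformly in $\lambda$ outside any neighborhood of $s$. Unless $s$ is an endpoint of $J$, we thus have $\|K_s\|_J^2=1_J(s)\lambda q_\lambda(s)+O(1)$. Bounded convergence gives $nV_J/\lambda\to\pi^{-1}\int_J ds/p(s)$.

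*The bias.* By Bessel's inequality, the integrals in the formulas for $A_j$ and $B_j$ are now square summable in $j$. Their contribution to $\mu-\Pi\mu$ therefore has norm $o(\lambda^{-m})$. The rest of $\mu-\Pi\mu$ is the imaginary part (cases 1 and 2) or the real part (case 3) of
$$T(t)=\kappa\sum_{j>\lambda}j^{-m}[\alpha\zeta^j+\gamma(-\zeta)^j],\qquad\zeta=e^{it}.$$
Terms containing $\alpha$ are omitted in case 1, here and below. We have
$$(1-\zeta)\sum_{j>\lambda}\frac{\zeta^j}{j^m}=\frac{\zeta^{\lambda+1}}{(\lambda+1)^m}-\sum_{j>\lambda}\Big(\frac1{j^m}-\frac1{(j+1)^m}\Big)\zeta^{j+1}.$$
The coefficients of the last sum decrease to zero, so by Abel's inequality that sum is $O(\lambda^{-m-1}/|1-\zeta|)$. Applying this to $\zeta$ and to $-\zeta$, we obtain, uniformly on $J$,
$$T=\kappa\lambda^{-m}\zeta^{\lambda+1}G+O(\lambda^{-m-1}),\qquad G=\frac{\alpha}{1-\zeta}-\frac{(-1)^\lambda\gamma}{1+\zeta}.$$
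The function $G$ is bounded on $J$ and depends on $\lambda$ only through its parity. The squared real and imaginary parts of $\zeta^{\lambda+1}G$ are $\frac12[|G|^2\pm\operatorname{Re}(\zeta^{2\lambda+2}G^2)]$, and the integral of the oscillating term tends to zero by the Riemann–Lebesgue lemma. There is no cross term in $|G|^2$, since $(1-\zeta)(1+\zeta^{-1})=-2i\sin t$ is purely imaginary. Consequently
$$\|\mu-\Pi\mu\|_J^2=\frac{\kappa^2}{4\lambda^{2m}}\int_J\Big(\frac{\alpha^2}{1-\cos t}+\frac{\gamma^2}{1+\cos t}\Big)dt+o(\lambda^{-2m}).$$
The substitution $t\mapsto\pi-t$ in the second term, preceded in case 1 by use of evenness, gives the stated constants. Finally, by (4.1), replacing $\Pi\mu$ with $\Pi\bar\mu$ changes the squared norm by $O(\lambda^{-m}n^{-1/2}+n^{-1})=o(\lambda/n+\lambda^{-2m})$. ∎

Theorem 3 needs one more lemma. Let $\mathbf f$ and $\mathbf g$ be the vectors of values of $f$ and $g$ at the design points.

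**Lemma 2.** *Under the assumptions of Theorem 3, $H$ has bounded operator norm and rank at most $\lambda+1$, and $|M\mathbf f|^2+|M\mathbf g|^2=O(ne_\lambda)$.*

*Proof.* The rank is at most that of $\Pi$. By Lemma 1, $c|z|^2\le n\|Sz\|^2\le C|z|^2$. For $u'\in L_2$, the first inequality in (4.1) and Cauchy–Schwarz give
$$\|\bar u\|\le\|u\|+C\|u'\|/n .$$
Also, by Parseval's relation, $\|u'\|\le\lambda\|u\|$ for cosine polynomials of degree at most $\lambda$.

Taking $u=\Pi Sz$, for which $\bar u=SHz$, we get $|Hz|\le C|z|$. Next take $u=f-\Pi\bar f$, for which $\bar u=SM\mathbf f$. Here $\|u\|\le\|f-\Pi f\|+O(n^{-1/2})$ and $\|u'\|=O(\lambda)$, so $\|\bar u\|^2=O(e_\lambda)$. The same applies to $g$. ∎

**Proof of Theorem 3.** The decomposition is that of EHS and Speckman (1988). The use of low rank parallels the analysis of least squares series estimators by Donald and Newey (1994).

Put $Q=M^TM$. Both $H$ and $Q-I=-H-H^TM$ have bounded norm and rank $O(\lambda)$. For any such matrix $L$, we have $E|L\eta|^2=\theta^2\operatorname{tr}L^TL=O(\lambda)$. Since $x=\mathbf g+\eta$, Lemma 2 gives
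$$E|Mx-\eta|^2+E|Qx-\eta|^2=O(ne_\lambda)=o(n).\tag{4.6}$$
The weak law for independent, uniformly integrable variables gives $|\eta|^2/n\to\theta^2$ in probability. By (4.6), $|Mx|^2/n$ and $|Qx|^2/n$ have the same limit. Now
$$\hat\beta-\beta=\frac{x^TQ\mathbf f+(Qx)^T\epsilon}{|Mx|^2}.$$
The conditional variance is $\sigma^2|Qx|^2/|Mx|^4$, which has the asserted form. The conditional bias is $O_p(e_\lambda)$, because $ne_\lambda\ge1$ and
$$x^TQ\mathbf f=(M\mathbf g)^TM\mathbf f+\eta^TQ\mathbf f=O(ne_\lambda)+O_p(\sqrt{ne_\lambda}).$$

Under the additional assumptions, $\sqrt n\,e_\lambda\to0$. By independence and (4.6), $(Qx-\eta)^T\epsilon$ has second moment $o(n)$. Thus
$$\sqrt n(\hat\beta-\beta)=\frac1{\theta^2\sqrt n}\sum_r\eta_r\epsilon_r+o_p(1).$$
The summands are independent, with mean zero and variance $\sigma^2\theta^2$. They satisfy Lindeberg's condition, since
$$E[\eta_r^2\epsilon_r^2;\,|\eta_r\epsilon_r|>v]\le\sigma^2E[\eta_r^2;\,\eta_r^2>v]+\theta^2E[\epsilon_r^2;\,\epsilon_r^2>v],$$
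and the right side tends to zero uniformly in $r$ as $v\to\infty$. The central limit theorem completes the proof. ∎
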